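# Sharp regularity thresholds for recovering normal cones of quasi-convex suprema from subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, Correa and Hantoute bound the normal cone to a sublevel set of a quasi-convex supremum using the cones generated by the Fréchet subgradients of the data. We determine when these cones carry enough information for an exact description. Consider continuous quasi-convex constraints on $\mathbb R^n$, $n\ge2$, all active at the nominal point and all negative on some ball. For data in $W^{1,p}_{\rm loc}$, the subgradient cones at all points determine the normal cone if and only if $p\ge2$. For locally $\alpha$-Hölder data, they do so if and only if $\alpha\ge1/2$. Below either threshold we construct two countable systems with the same subgradient cones everywhere, and a linear objective that is minimized at the nominal point over one system and is unbounded below over the other. In the Hölder case the subdifferentials themselves coincide. For finitely many constraints, continuity suffices in every Asplund space.

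## 1 Introduction

Optimality conditions for a system $f_t\le0$, $t\in T$, depend on a description of the normal cone $\mathrm N_{[f\le0]}(x)$, where $f:=\sup_{t\in T}f_t$. For convex data satisfying a closedness condition, Caro, Correa and Hantoute [6, Theorem 4] give an exact description. It uses only approximate subdifferentials and values of the $f_t$ at $x$; see [5, 8] for earlier formulas. For lower semicontinuous quasi-convex data on an Asplund space, they prove [6, Theorem 13]

$$
\mathrm N_{[f\le0]}(x)\subset\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{\mathbb R_+\partial f_t(y):\ y\in B(x,\varepsilon),\ f_t(y)\le\varepsilon,\ t\in T\},\tag{1}
$$

where $\partial$ is the Fréchet subdifferential.

One would like to obtain an equality by combining the ingredients of (1) in a better way. This is possible only if those ingredients determine the normal cone. We therefore compare two families $(f_t)_{t\in T}$ and $(g_t)_{t\in T}$, with suprema $f$ and $g$, under the following conditions:

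- **(A1)** $\mathbb R_+\partial f_t(y)=\mathbb R_+\partial g_t(y)$ for all $y$ and $t$.
- **(A2)** $f_t(x)=g_t(x)=0$ for all $t$.
- **(A3)** There is a ball on which all the $f_t$ and $g_t$ are negative.

Conditions (A2) and (A3) exclude elementary one-dimensional obstructions (Remark 1). A class of continuous quasi-convex functions is called *determining* if, for families in that class, (A1)–(A3) imply $\mathrm N_{[f\le0]}(x)=\mathrm N_{[g\le0]}(x)$.

Our main result is that, on $\mathbb R^n$ with $n\ge2$,

$$
W^{1,p}_{\rm loc}\text{ is determining}\iff p\ge2,\qquad
C^{0,\alpha}_{\rm loc}\text{ is determining}\iff\alpha\ge\tfrac12 .
$$

More precisely, the Orlicz–Sobolev class $W^{1,\Phi}_{\rm loc}$ is determining exactly when $\int_1^\infty\Phi(s)s^{-3}ds=\infty$. In our counterexamples the test $f_t(y)\le\varepsilon$ holds throughout $B(x,\varepsilon)$, so the two systems share every ingredient of (1). Below the thresholds, no formula built from these ingredients can be exact. The obstruction requires infinitely many constraints: for finite families of continuous data we give an exact formula.

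The closest earlier work comes from demand theory. Mas-Colell [11] showed that different continuous convex preferences can generate the same demand, and that a Lipschitz condition on the preferences restores uniqueness. Bonatti and Franks [3] constructed a Hölder vector field tangent to many foliations. The related problem of integrating a field of normals to a quasi-convex function is studied in [7]. To our knowledge, the Sobolev and Hölder regularity needed for uniqueness had not been identified. Our positive Sobolev result requires regularity of only one of the two functions being compared.

Several ideas have precedents. The Hölder example adapts the classical construction of functions with the same derivative and a nonconstant difference [14]. The Sobolev example is in the spirit of Hencl's homeomorphisms with zero Jacobian [9], although we need convex sublevel sets and agreement at every point. The integral test is familiar from mappings of finite distortion [10]. In the positive results we use the area swept by tangent segments, as in Mamikon's theorem [2], and a second-order comparison of tangent curves similar to those used for characteristics in [1].

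Section 2 fixes the notation. Section 3 treats finite families, and Section 4 treats arbitrary families of regular data. Section 5 contains the counterexamples and their consequence for optimality conditions. Section 6 concludes.

## 2 Notation and preliminaries

Let $X$ be a real Banach space. We write $B(x,r)$ for the closed ball, $[f\le c]:=\{y:f(y)\le c\}$, and $A^-$ for the negative polar cone of $A$. For a convex set $C\ni x$ we put $\mathrm N_C(x):=(C-x)^-$. A function is quasi-convex if its sublevel sets are convex.

We have $y^*\in\partial f(y)$ when $f(z)\ge f(y)+\langle y^*,z-y\rangle-o(\|z-y\|)$ as $z\to y$. By convention, $\mathbb R_+\emptyset=\emptyset$. If $f$ is quasi-convex, restriction to the segment $[y,z]$ gives

$$
y^*\in\mathbb R_+\partial f(y),\quad f(z)\le f(y)\quad\Longrightarrow\quad\langle y^*,z-y\rangle\le0.\tag{2}
$$

Two continuous quasi-convex functions $f,g:X\to\mathbb R$ are *aligned* if $\mathbb R_+\partial f(y)=\mathbb R_+\partial g(y)$ for every $y\in X$.

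A quasi-convex function $\varphi$ on an interval is nonincreasing to the left of any minimizer and nondecreasing to its right. If $s<r$ and $\varphi(s)<\varphi(r)$, then $\varphi$ is nondecreasing to the right of $r$.

We need the following consequence of the approximate mean value theorem [12, Theorem 3.49].

**Lemma 1.** *Let $X$ be Asplund, let $f:X\to\mathbb R$ be continuous, and suppose $f(a)<f(b)$. Then some point of $[a,b]$ is a limit of points at which $f$ has a nonzero Fréchet subgradient.*

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex and increasing, with $\Phi(0)=0$. We write $f\in W^{1,\Phi}_{\rm loc}$ if $f\in W^{1,1}_{\rm loc}(\mathbb R^n)$ and $\Phi(\|\nabla f\|)$ is locally integrable. The relevant condition is

$$
\int_1^\infty\Phi(s)s^{-3}\,ds=\infty.\tag{3}
$$

Let $\nu$ be the measure $\Phi''$ on $(0,\infty)$. Then $\Phi(s)=\Phi'(0+)s+\int(s-\lambda)_+\,d\nu(\lambda)$. Since $\int_\lambda^\infty(s-\lambda)s^{-3}ds=1/(2\lambda)$, condition (3) is equivalent to $\int_1^\infty\lambda^{-1}d\nu(\lambda)=\infty$.

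Finally, let $C\subset\mathbb R^n$, $n\ge2$, be closed and convex with nonempty interior. If $C$ contains no hyperplane, then $\operatorname{bd}C$ is connected [4, §1] and $C=\operatorname{co}(\operatorname{bd}C)$ [13, Theorem 18.4]. If $C$ contains a hyperplane, it is a slab, a half-space or $\mathbb R^n$.

## 3 Normal cone to sublevel sets for finite families

In this section $X$ is Asplund. For a continuous quasi-convex $f:X\to\mathbb R$, define

$$
\rho_f(y;d):=\inf_{\varepsilon>0}\ \sup\{\langle z^*,d\rangle:\ z\in B(y,\varepsilon),\ z^*\in\mathbb R_+\partial f(z),\ \|z^*\|=1\},
$$

with $\sup\emptyset=-\infty$, and

$$
D_f(x):=\{d\in X:\ \rho_f(x+sd;d)\le0\text{ for all sufficiently small }s>0\}.
$$

Both objects depend only on the subgradient cones of $f$.

**Lemma 2.** *Let $a,d\in X$ and let $I$ be an open interval. The function $\varphi(s):=f(a+sd)$ is nonincreasing on $I$ if and only if $\rho_f(a+sd;d)>0$ for at most one $s\in I$. Consequently,*

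$$
D_f(x)=\mathbb R_+([f\le f(x)]-x).\tag{4}
$$

**Proof.** Suppose that $\varphi$ is not nonincreasing. By continuity, there are $s<r_1<r_2<r_3<r_4$ in $I$ with $\varphi(s)<\varphi(r_1)<\dots<\varphi(r_4)$. Choose $c<\varphi(r_1)$ and $\delta>0$ such that $f\le c$ on $B(a+sd,\delta)$.

By Lemma 1, each of $[r_1,r_2]$ and $[r_3,r_4]$ contains a number $r$ for which there are $y_k\to a+rd$ and unit vectors $y_k^*\in\mathbb R_+\partial f(y_k)$. As $\varphi(r)\ge\varphi(r_1)$, we have $f(y_k)>c$ for large $k$. Then (2) gives $\langle y_k^*,y_k-a-sd\rangle\ge\delta$. Hence $\rho_f(a+rd;d)\ge\delta/(r-s)>0$ for two different values of $r$.

Conversely, let $\varphi$ be nonincreasing and let $\rho_f(a+r_1d;d)>\delta>0$. Fix $r_1<r_2<r_3$ in $I$. Choose $y_k\to a+r_1d$ and unit vectors $y_k^*\in\mathbb R_+\partial f(y_k)$ with $\langle y_k^*,d\rangle\ge\delta$. If $\|z-a-r_2d\|<\delta(r_2-r_1)$, then $\langle y_k^*,z-y_k\rangle>0$ for large $k$. By (2) and continuity,

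$$f(z)\ge\varphi(r_1)\ge\varphi(r_3).$$

Applying (2) at $z$ gives $\langle z^*,a+r_3d-z\rangle\le0$ for all $z^*\in\mathbb R_+\partial f(z)$. Thus $\rho_f(a+r_2d;d)\le0$ for every $r_2>r_1$ in $I$. This proves the equivalence.

Finally, $f(x+sd)\le f(x)$ for some $s>0$ exactly when $s\mapsto f(x+sd)$ is nonincreasing on some interval $[0,\delta]$ with $\delta>0$. This gives (4). ∎

Applying the lemma with $d$ and $-d$ yields the following.

**Corollary 3.** *Let $f$ and $g$ be aligned. On any segment, $f$ is nonincreasing, nondecreasing or constant exactly when $g$ is. In particular, they have the same minimizers on every segment.*

**Theorem 4.** *Let $T$ be finite and let $f_t:X\to\mathbb R$, $t\in T$, be continuous and quasi-convex. For $f:=\max_tf_t$ and $x\in[f\le0]$,*

$$
\mathrm N_{[f\le0]}(x)=\Big(\bigcap_{t:\,f_t(x)=0}D_{f_t}(x)\Big)^-.
$$

**Proof.** Since $T$ is finite, $\mathbb R_+([f\le0]-x)=\bigcap_t\mathbb R_+([f_t\le0]-x)$. An inactive index contributes $X$. An active index contributes $D_{f_t}(x)$, by (4). ∎

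**Remark 1.** Three examples with $X=\mathbb R$ and $x=0$ explain our standing assumptions.

(i) Lower semicontinuity is not enough, even for one function. Let $f(y)=g(y)=-\sqrt{-y}$ for $y\le0$, and let $f(y)=1$, $g(y)=0$ for $y>0$. Then $\partial f=\partial g$, but the normal cones are $\mathbb R_+$ and $\{0\}$.

(ii) Without (A2), the families $f_k(y)=ky-1$ and $g_k(y)=y-1$, $k\ge1$, give the same two normal cones.

(iii) Without (A3), take $f_k(y)=\max\{y,-y-2/k\}$ and $g_k(y)=\max\{y,-(y+1)/(k-1)\}$, $k\ge2$. The normal cones are $\mathbb R$ and $\mathbb R_+$.

## 4 Normal cone to sublevel sets for regular data

From now on $X=\mathbb R^n$, $n\ge2$. For infinite families, the cones (4) of the individual constraints no longer suffice. We recover their sublevel sets under either of two assumptions on an aligned pair $(f,g)$:

- **(S)** $f\in W^{1,\Phi}_{\rm loc}$ for some $\Phi$ satisfying (3).
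- **(H)** Both $f$ and $g$ belong to $C^{0,1/2}_{\rm loc}$.

**Proposition 5.** *Let $f,g$ be aligned and satisfy (S) or (H). If $[g<0]\ne\emptyset$, then $f$ is locally constant on $\operatorname{bd}[g\le0]$.*

**Proof.** *Step 1: reduction to concave curves.* Fix $p\in\operatorname{bd}[g\le0]$, so that $g(p)=0$. Adding a constant to $f$, assume $f(p)=0$. Join a point of $[g<0]$ to $p$, and let $z$ minimize $g$ on that segment. Choose orthonormal coordinates $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ with $p=(0,0)$ and $z=(0,-s_0)$, $s_0>0$.

The function $g(0,\cdot)$ is nondecreasing on $[-s_0,\infty)$. It is negative at $-s_0$, and it is positive on $(0,\infty)$ because $z\in\operatorname{int}[g\le0]$. Corollary 3 gives $f(0,-s_0)<0<f(0,s_0)$.

Choose $\delta>0$ and an open cube $\Omega\ni0$ such that $f,g<-\delta$ on $\Omega\times\{-s_0\}$ and $f,g>\delta$ on $\Omega\times\{s_0\}$. For $|c|,|d|<\delta$ and $\xi\in\Omega$, put

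$$
w_c(\xi):=\max\{\eta:f(\xi,\eta)\le c\},\qquad v_d(\xi):=\max\{\eta:g(\xi,\eta)\le d\}.
$$

These functions take values in $(-s_0,s_0)$ and are concave in $\xi$. They are nondecreasing and right-continuous in the level, and $f(\xi,w_c(\xi))=c$, $g(\xi,v_d(\xi))=d$. Set

$$F_d(\xi):=f(\xi,v_d(\xi)),\qquad G_c(\xi):=g(\xi,w_c(\xi)).$$

After shrinking $\Omega$, all $w_c$ and $v_d$ have a common Lipschitz constant $L>0$, and $|F_0|<\delta$.

We must show that $F_0$ is constant. By continuity, it suffices to do so on almost every segment of $\Omega$ parallel to a coordinate axis. We restrict everything to the vertical plane through such a segment, so that $\xi$ ranges over an interval $I$.

If $\sigma$ is a one-sided derivative of $v_d$ at $\xi$, the corresponding tangent line lies on or above the graph of $v_d$, where $g\ge d$. The point of tangency therefore minimizes $g$ along this line over $I$. By Corollary 3,

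$$
f\big(\xi',v_d(\xi)+\sigma(\xi'-\xi)\big)\ge F_d(\xi)\qquad(\xi,\xi'\in I).\tag{5}
$$

The analogous inequality holds with $f$ and $g$ interchanged.

*Step 2: assumption (S).* By Fubini's theorem, we may assume that $f$ is locally absolutely continuous on almost every vertical line of our plane, and that $\Phi(|\partial_\eta f|)$ is locally integrable on the plane.

Suppose $F_0$ is not constant. After a reflection, there are $a<b$ in $I$ with $F_0(a)-F_0(b)=2\Delta>0$. Write $v:=v_0$ and let $v'$ be its right derivative. For small $\tau>0$, define

$$
E_\tau:=\{(\xi,\eta):\ a\le\xi\le b,\ \ v(\xi)\le\eta\le v(\xi-\tau)+\tau v'(\xi-\tau)\}.
$$

These sets lie in a fixed bounded rectangle $R$. Concavity gives

$$
|E_\tau|\le\tau\int_a^b\big(v'(\xi-\tau)-v'(\xi)\big)\,d\xi\le2L\tau^2.
$$

Integrating vertically and using (5), we obtain for small $\tau$

$$
\int_{E_\tau}|\partial_\eta f|\ge\int_a^b\big(F_0(\xi-\tau)-F_0(\xi)\big)\,d\xi
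=\int_{a-\tau}^aF_0-\int_{b-\tau}^bF_0\ge\Delta\tau .
$$

For large $\lambda$, take $\tau=\Delta/(4L\lambda)$. Then

$$
\int_R(|\partial_\eta f|-\lambda)_+\ge\Delta\tau-2L\lambda\tau^2=\frac{\Delta^2}{8L\lambda}.
$$

Integration against $d\nu(\lambda)$ and (3) give $\int_R\Phi(|\partial_\eta f|)=\infty$, a contradiction.

*Step 3: assumption (H).* For $\xi<\xi'$, apply (5) at both points. With a local Hölder constant $A$ of $f$, this gives

$$
|F_d(\xi')-F_d(\xi)|\le A\,(\xi'-\xi)^{1/2}\big((v_d)'_+(\xi)-(v_d)'_-(\xi')\big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, the sum of these increments over nonoverlapping intervals of total length $\ell$ is at most $A(2L\ell)^{1/2}$. Hence every $F_d$ is absolutely continuous. By symmetry, so is every $G_c$.

Call $\xi$ *regular* for a concave function if the function has a second-order Taylor expansion there. Almost every point is regular. Consider

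$$
N:=\{(c,G_c(\xi)):\ |c|<\delta,\ \xi\in I\text{ is not regular for }w_c\}.
$$

The map $(\xi,c)\mapsto w_c(\xi)$ is Borel, and regularity can be tested with rational increments. Thus $N$ is a Borel image of a Borel set, and is Lebesgue measurable. Its section at each fixed $c$ is null, because $G_c$ is absolutely continuous. By Fubini's theorem, its section at almost every fixed $d$ is null.

Suppose $F_0$ is not constant. By right-continuity, we can choose a small $d>0$ such that the section of $N$ at $d$ is null and $F_d(I)\cap(-\delta,\delta)$ contains a nondegenerate interval. By absolute continuity, $F_d$ maps each of the following sets to a null set: the points not regular for $v_d$, the points where $F_d$ is not differentiable, and the points where $F_d'=0$. We can therefore find $c\in(-\delta,\delta)$ and $\xi\in I$ such that

$$
F_d(\xi)=c,\qquad F_d'(\xi)\ne0,\qquad(c,d)\notin N,\qquad\xi\text{ is regular for }v_d.
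$$

Since $F_d-c$ changes sign at $\xi$, so does $v_d-w_c$. Hence $v_d(\xi)=w_c(\xi)$ and $G_c(\xi)=d$. As $(c,d)\notin N$, the point $\xi$ is also regular for $w_c$.

By (4), the sets $[f\le c]$ and $[g\le d]$ generate the same cone at $(\xi,v_d(\xi))$. Thus $v_d'(\xi)=w_c'(\xi)$. The change of sign now forces the second-order coefficients to agree, so $(v_d-w_c)(\xi+s)=o(s^2)$. Consequently,

$$
|F_d(\xi+s)-c|\le A\,|(v_d-w_c)(\xi+s)|^{1/2}=o(|s|).
$$

This contradicts $F_d'(\xi)\ne0$. ∎

**Theorem 6.** *Let $f,g$ be aligned and satisfy (S) or (H), and suppose $f(x)=g(x)=0$.*

*(i) The sets $[f\le0]$ and $[g\le0]$ are equal unless both contain a hyperplane.*

*(ii) If $f$ and $g$ are negative on a common ball of radius $r$, these sets have the same intersection with $B(x,r)$.*

**Proof.** Put $C:=[g\le0]$ and $D:=[f\le0]$. If $g\ge0$, Corollary 3 on segments starting at $x$ gives $C=D$. So fix $z$ with $g(z)<0$. Let $P$ be a closed half-space disjoint from $[g<0]$, with $x\in\operatorname{bd}P$. We use two consequences of Corollary 3.

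(a) We have $f=0$ on $C\cap P$, since $g=0$ on this convex set, which contains $x$.

(b) If $q\in\operatorname{bd}C$ and $f(q)=0$, then $f(q+s(q-z))>0$ for all $s>0$. Indeed, $g$ is nondecreasing and nonconstant on the segment from $q$ to that point.

Suppose $C$ contains no hyperplane. Then $P\not\subset C$, so $P$ meets $\operatorname{bd}C$. By (a), Proposition 5 and connectedness, $f=0$ on $\operatorname{bd}C$. Hence $C=\operatorname{co}(\operatorname{bd}C)\subset D$, and (b) gives $D\subset C$.

Suppose $C$ contains a hyperplane. By Corollary 3, $f$ is constant on each hyperplane bounding $C$. Either $P\subset C$, or $P$ meets such a hyperplane. In both cases (a) shows that $D$ contains a hyperplane. This proves (i).

For (ii), we may assume that both sets contain a hyperplane. Let $y\in B(x,r)\setminus C$. The segment $[z,y]$ leaves $C$ through a bounding hyperplane $\Pi$ with $\operatorname{dist}(x,\Pi)<r$. If $\Pi$ missed $P$, then $[g<0]$ would lie between the parallel hyperplanes $\Pi$ and $\operatorname{bd}P$. That slab has width less than $r$, which is impossible.

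Thus $f=0$ on $\Pi$, and (b) gives $y\notin D$. This argument uses neither (S) nor (H), so we may interchange $f$ and $g$. ∎

**Corollary 7.** *Let two families of continuous quasi-convex functions satisfy (A1) and (A2), and let each pair $(f_t,g_t)$ satisfy (S) or (H). Assume either (A3) or that no set $[f_t\le0]$ contains a hyperplane. Then the two feasible sets coincide near $x$, and*

$$\mathrm N_{[f\le0]}(x)=\mathrm N_{[g\le0]}(x).$$

**Proof.** Apply Theorem 6 to each pair and intersect over $t$. Under (A3), the radius in part (ii) is independent of $t$. ∎

## 5 Normal cone to sublevel sets below the thresholds

We first construct functions on the plane whose level curves have uniformly controlled bending. A change of variables then makes them quasi-convex.

Let $Q:\mathbb R\to\mathbb R$ be convex and Lipschitz, with $Q=0$ on $(-\infty,1]$. A continuous function $F:\mathbb R^2\to\mathbb R$ is *$Q$-admissible* if it has the following properties:

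- Each $F(\xi,\cdot)$ is an increasing homeomorphism of $\mathbb R$. Its inverse is denoted by $U_F(\xi,\cdot)$.
- $F$ is independent of $\xi$ on $\{\xi\le1\}$ and on $\{\xi\ge2\}$.
- $F(\xi,u)-u$ is bounded, and $F(0,u)=u$ for $u\le1$.
- $U_F(\cdot,c)-Q$ is concave for every $c$.

Define the locally bi-Lipschitz homeomorphism

$$
H(\xi,u):=\big(\xi,\ u-Q(\xi)-(\xi-2)_+(2-\arctan u)\big).
$$

**Lemma 8.** *Let $F$ be $Q$-admissible. For every sufficiently large $M$, the functions*

$$f_k(y):=\frac{F(H^{-1}(ky))}{Mk},\qquad k\ge1,$$

*are continuous and quasi-convex. They satisfy $f_k(y)\le\|y\|$ everywhere and $f_k(y)=y_2/M$ when $y_1,y_2\le0$. Moreover,*

$$
\bigcap_k[f_k\le0]=\{y:\ y_2\le0,\ \sigma_Fy_1+y_2\le0\},\tag{6}
$$

*where $\sigma_F:=\lim_{\xi\to\infty}Q(\xi)/\xi+2-\arctan U_F(2,0)>0$. Finally, $\partial f_k(y)=\emptyset$ whenever $\partial_uF=+\infty$ at $H^{-1}(ky)$.*

**Proof.** The set $[F\circ H^{-1}\le c]$ is the hypograph of the concave function

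$$
w_c(\xi):=U_F(\xi,c)-Q(\xi)-(\xi-2)_+\big(2-\arctan U_F(2,c)\big).
$$

This proves quasi-convexity. We have $w_0=0$ on $(-\infty,1]$ and $w_0(\xi)/\xi\to-\sigma_F$ as $\xi\to\infty$. Thus $w_0(k\xi)/k$ decreases to $\min\{0,-\sigma_F\xi\}$, which gives (6).

The function $F\circ H^{-1}$ equals $y_2$ on $\{y_1,y_2\le1\}$ and has at most linear growth. Hence it is bounded above by $M\|y\|$ for large $M$.

Where $\partial_uF=+\infty$, the downward directional derivative of $f_k$ is $-\infty$. This excludes a Fréchet subgradient. ∎

We begin with the Hölder pair.

**Proposition 9.** *There are $Q$-admissible functions $F,G$, for a common $Q$, with the following properties. Both belong to $C^{0,\alpha}_{\rm loc}$ for every $\alpha<1/2$, and $U_F(2,0)\ne U_G(2,0)$. At each point, either $G-F$ is constant in a neighborhood, or $\partial_uF=\partial_uG=+\infty$.*

**Proof.** Put $\ell_k:=2^{-k}k^{-2}$. For $i=0,1$, start with the closed interval whose left endpoint is $2$ and whose length is $i+\sum_{k\ge1}2^{k-1}\ell_k$. At step $k$, remove a central open gap of length $\ell_k$ from each of the $2^{k-1}$ remaining intervals. This produces a Cantor set $K_i\subset[2,4]$ of measure $i$. The intervals remaining after step $k$ have length at most $2^{1-k}$.

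Define

$$
\psi_i(s):=\int_0^s\min\{1,\operatorname{dist}(r,K_i)\}\,dr,\qquad\varphi_i:=\psi_i^{-1}.
$$

Each $\psi_i$ is an increasing homeomorphism with a $1$-Lipschitz derivative bounded by $1$. Also, $\psi_i(s)-s$ is bounded and vanishes for $s\le1$.

The gaps of $K_0$ and $K_1$ have the same lengths and order. Hence corresponding gaps, including the unbounded ones, have the same image under $\psi_0$ and $\psi_1$, and on them the two maps differ by a translation of the argument. Therefore $E:=\psi_0(K_0)=\psi_1(K_1)$, and $\varphi_1-\varphi_0$ is locally constant off $E$. On $E$ we have $\varphi_0'=\varphi_1'=+\infty$, since $\psi_i'=0$ on $K_i$. In addition, $\psi_1(5)=\psi_0(4)\ne\psi_0(5)$.

Consider an interval of length $r\le1$. If its middle third misses $K_i$, the increment of $\psi_i$ on it is at least $r^2/36$. Otherwise it contains an interval remaining after step $k$, where $k$ is the least integer with $2^{1-k}\le r/3$. The increment is then at least $\ell_{k+1}^2/4$. In both cases it is at least a constant multiple of $r^2/\log^4(2/r)$. Thus $\varphi_i\in C^{0,\alpha}_{\rm loc}$ for all $\alpha<1/2$.

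Choose a smooth $m$ with $m=0$ on $(-\infty,1]$ and $m=5$ on $[2,\infty)$. Set

$$F(\xi,u):=\varphi_0(u)-m(\xi),\qquad G(\xi,u):=\varphi_1(u)-m(\xi).$$

Their level curves are $u=\psi_i(c+m(\xi))$. The slopes of these curves vanish outside $[1,2]$ and have a Lipschitz constant $A$ independent of $c$ and $i$. Both functions are therefore $Q$-admissible for $Q''=A\mathbf 1_{[1,2]}$. The other assertions follow from the properties of $\varphi_i$. ∎

This construction cannot give two Sobolev functions, since $G-F$ is nonconstant and has zero gradient almost everywhere. For the Sobolev pair we instead relabel the level curves, through changes supported on smaller and smaller intervals of levels.

**Lemma 10.** *Give the $C^1$ functions supported in $[-1,1]$ the norm $\|b\|:=\sup|b|+\sup|b'|$. There are a continuous path $(S_\tau)_{\tau\in[0,1]}$ in this space and a compact set $Z_0\subset[0,1]\times[-1,1]$ such that:*

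*(i) $S_0=0$, $S_1(0)\ne0$, and $\|S_\tau\|\le1/2$;*

*(ii) for each $\tau$, at most two numbers $c$ satisfy $(\tau,c)\in Z_0$;*

*(iii) near each point outside $Z_0$, the function $(\tau,c)\mapsto S_\tau(c)$ is independent of $\tau$.*

**Proof.** Fix a smooth $b$ in the space with $b(0)\ne0$ and $\|b\|\le1/4$. We construct paths $S^k$ that are affine on the closed intervals of finite partitions $\mathcal P_k$ of $[0,1]$. The increment $b_I$ of $S^k$ on $I\in\mathcal P_k$ will be supported in a closed interval $J_I$ of length at most $2^{1-k}$. Start with $S^0_\tau:=\tau b$ and $J_{[0,1]}:=[-1,1]$.

Given $I\in\mathcal P_k$, use a smooth partition of unity to write $b_I=b_1+\dots+b_q$, with each term supported in a closed subinterval of $J_I$ of length at most $2^{-k}$. Divide $I$ into $Nq$ equal pieces. On these pieces give $S^{k+1}$ the increments $b_1/N,\dots,b_q/N$, repeated $N$ times, and assign to each piece the corresponding subinterval of $J_I$.

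The paths $S^{k+1}$ and $S^k$ agree after every $q$ pieces. Their distance on $I$ is therefore at most $2N^{-1}\sum_j\|b_j\|$. Choose $N$ so that this is at most $2^{-k-3}$.

The paths converge uniformly to a path $S$ satisfying (i). If $\tau,\tau'\in I\in\mathcal P_k$, then $S_\tau-S_{\tau'}$ is supported in $J_I$. Put

$$Z_0:=\bigcap_k\ \bigcup_{I\in\mathcal P_k}I\times J_I.$$

Each $\tau$ lies in at most two intervals of $\mathcal P_k$, which gives (ii). If $(\tau,c)\notin Z_0$, there is a $k$ such that $c\notin J_I$ for every $I\in\mathcal P_k$ containing $\tau$. This gives (iii). ∎

**Proposition 11.** *Suppose that (3) fails. There are $Q$-admissible functions $F,G\in W^{1,1}_{\rm loc}$, for a common $Q$, with the following properties. For every $\Lambda>0$, the functions $\Phi(\Lambda\|\nabla F\|)$ and $\Phi(\Lambda\|\nabla G\|)$ are locally integrable, and $U_F(2,0)\ne U_G(2,0)$. At each point, either $G=\chi\circ F$ in a neighborhood for some $C^1$ function $\chi$ with $\chi'>0$, or $\partial_uF=\partial_uG=+\infty$.*

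**Proof.** *Step 1: a thin Cantor set.* Since (3) fails,

$$\Theta(r):=\int_0^rs\,\Phi(1/s)\,ds=\int_{1/r}^\infty\Phi(s)s^{-3}ds$$

is finite and tends to $0$ with $r$. Construct a Cantor set $K\subset(1,2)$ whose $2^k$ intervals of generation $k$ have length $r_k$, where $r_k\le4^{-k}$ and $\Theta(r_k)\le16^{-k}$. Then $K$ is null.

Let $I_j$ be the components of $(1,2)\setminus K$. Put $\theta_j:=4^{-k}$ if $I_j$ is the central gap of an interval of generation $k$, and $\theta_j:=1$ for the two outer components. Then $\sum_j\theta_j<\infty$. Define

$$h_j(\xi):=\theta_j\operatorname{dist}(\xi,\mathbb R\setminus I_j),\qquad h:=\sum_jh_j.$$

For $\Lambda\ge1$, a change of variables on each half of $I_j$ gives

$$
\int_1^2h\,\Phi(\Lambda/h)\,d\xi\le2\Lambda^2\sum_j\theta_j^{-1}\Theta(|I_j|)<\infty.\tag{7}
$$

*Step 2: relabeling the levels.* Let $\vartheta:\mathbb R\to[0,1]$ be the Cantor function of $K$. It is continuous and locally constant off $K$, and it equals $0$ to the left of $K$ and $1$ to the right. Using Lemma 10, set

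$$
R(\xi,c):=c+S_{\vartheta(\xi)}(c),\qquad Z:=\{(\xi,c):\ \xi\in K,\ (\vartheta(\xi),c)\in Z_0\}.
$$

The set $Z$ is compact and has finite vertical sections. We have $1/2\le\partial_cR\le3/2$, and $R$ is locally independent of $\xi$ off $Z$.

Define $\gamma_d(\xi)$ by $R(\xi,\gamma_d(\xi))=d$. The function $\gamma_d$ is constant near every $\xi$ with $(\xi,\gamma_d(\xi))\notin Z$. Also $|\gamma_d(\xi)-\gamma_d(\xi')|\le2\|S_{\vartheta(\xi)}-S_{\vartheta(\xi')}\|$. Hence there is an increasing homeomorphism $\omega$ of $[0,\infty)$ such that

$$
|\xi-\xi'|+|\gamma_d(\xi)-\gamma_d(\xi')|\le\omega(|\xi-\xi'|)\qquad\text{for all }\xi,\xi',d.\tag{8}
$$

*Step 3: definition of the pair.* Choose a $C^2$ function $\kappa\ge0$ whose zero set is $Z$, which equals $1$ outside a compact subset of $(1,2)\times(-2,2)$, and which satisfies

$$
|\kappa|+|\partial_\xi\kappa|\le\omega^{-1}(\operatorname{dist}(\cdot,Z))\qquad\text{near }Z.\tag{9}
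$$

To obtain it, cover $\mathbb R^2\setminus Z$ by countably many discs whose closures miss $Z$. Sum bump functions of these discs with sufficiently small positive coefficients, and join the sum to the constant $1$ by a cutoff.

Put

$$
V(\xi,c):=\int_0^c\kappa(\xi,s)\,ds,\qquad U(\xi,c):=V(\xi,c)+h(\xi)\arctan c.
$$

For fixed $\xi$, the derivative $\partial_cU=\kappa+h/(1+c^2)$ is nonnegative and has finitely many zeros. Moreover, $U-c$ is bounded and vanishes for $\xi\notin(1,2)$. We may therefore define continuous functions by

$$F(\xi,\cdot):=U(\xi,\cdot)^{-1},\qquad G(\xi,u):=R(\xi,F(\xi,u)).$$

They satisfy the first three admissibility conditions. Since $F(2,0)=0$ and $G(2,0)=S_1(0)\ne0$, we have $U_F(2,0)\ne U_G(2,0)$.

If $(\xi,F(\xi,u))\notin Z$, then $G=\chi\circ F$ near $(\xi,u)$, with $\chi=R(\xi,\cdot)$. On $Z$ we have $\partial_cU=0$, so at the corresponding points $\partial_uF=\partial_uG=+\infty$.

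*Step 4: bending of the level curves.* Every level curve of $F$ or $G$ has the form $u=U(\xi,\gamma(\xi))$, where $\gamma$ is constant or is one of the $\gamma_d$. We claim that

$$
\frac{d}{d\xi}W(\xi,\gamma(\xi))=(\partial_\xi W)(\xi,\gamma(\xi))\qquad\text{for }W=V\text{ and }W=\partial_\xi V.\tag{10}
$$

This is clear where $\gamma$ is locally constant. At any other point we have $(\xi,\gamma(\xi))\in Z$. For $\xi'$ near $\xi$, (8) and (9) then give

$$
|W(\xi',\gamma(\xi'))-W(\xi',\gamma(\xi))|\le|\gamma(\xi')-\gamma(\xi)|\,|\xi'-\xi|=o(|\xi'-\xi|),
$$

which proves (10). Thus $V(\xi,\gamma(\xi))$ is twice differentiable everywhere. Its second derivative is bounded by $A:=\sup|\partial_\xi^2V|$ and vanishes outside $[1,2]$.

Since $\gamma$ is constant on each $I_j$, we have $h\arctan\gamma=\sum_ja_jh_j$ with $|a_j|\le2$. The measure $|h_j''|$ has mass $4\theta_j$. Let $Q$ vanish on $(-\infty,1]$ and have as second derivative the finite measure

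$$Q''=A\mathbf 1_{[1,2]}\,d\xi+2\sum_j|h_j''|.$$

Then $Q$ is convex and Lipschitz, and every function $U(\xi,\gamma(\xi))-Q(\xi)$ is concave. So $F$ and $G$ are $Q$-admissible. The same formulas show that all their level curves have a common Lipschitz constant $L$.

*Step 5: Sobolev regularity.* For $\xi\notin K$, the function $F(\xi,\cdot)$ is increasing and $C^1$. As $K$ is null, Fubini's theorem shows that the distribution $\partial_uF$ is a locally integrable function.

The Lipschitz bound on the level curves makes $F$ nondecreasing in the directions $(\pm1,L)$. Hence $L\partial_uF\pm\partial_\xi F$ are nonnegative measures with sum $2L\partial_uF$, and both are absolutely continuous. It follows that $F\in W^{1,1}_{\rm loc}$ and $|\partial_\xi F|\le L\partial_uF$. The same argument applies to $G$, and $\partial_uG\le\frac32\partial_uF$.

It remains to integrate $\Phi(\Lambda\partial_uF)$ for $\Lambda\ge1$. For $\xi\notin(1,2)$ we have $\partial_uF=1$. Fix $N>0$ and put $\delta:=(1+N^2)^{-1}$. By convexity, $s\mapsto s\Phi(\Lambda/s)$ is nonincreasing. Thus, for $\xi\in(1,2)\setminus K$,

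$$
\int_{\{u:\,|F(\xi,u)|\le N\}}\Phi(\Lambda\partial_uF)\,du
=\int_{-N}^N\Phi\Big(\frac{\Lambda}{\partial_cU}\Big)\partial_cU\,dc
\le2N\delta h(\xi)\,\Phi\Big(\frac{\Lambda}{\delta h(\xi)}\Big).
$$

By (7), the right-hand side is integrable over $(1,2)$. ∎

We can now state the lower bound.

**Theorem 12.** *Let $n\ge2$, and let $\mathcal F$ be either $C^{0,\alpha}_{\rm loc}$ with $0<\alpha<1/2$, or $W^{1,\Phi}_{\rm loc}$ with $\int_1^\infty\Phi(s)s^{-3}ds<\infty$. There are sequences $(f_k)$ and $(g_k)$ of continuous quasi-convex functions in $\mathcal F$ satisfying (A1)–(A3) at $x=0$, whose suprema $f,g$ have the following properties:*

*(i) $f,g\le\|\cdot\|$ on $\mathbb R^n$, and both are bounded above by a negative constant on some common ball;*

*(ii) for some $\sigma>\sigma'>0$,*

$$
\mathrm N_{[f\le0]}(0)=\operatorname{cone}\{e_2,\ \sigma e_1+e_2\},\qquad
\mathrm N_{[g\le0]}(0)=\operatorname{cone}\{e_2,\ \sigma'e_1+e_2\}.
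$$

*In the Hölder case, $\partial f_k(y)=\partial g_k(y)$ for all $k$ and $y$.*

**Proof.** For $n=2$, apply Lemma 8, with a common $M$, to the pair from Proposition 9 or Proposition 11. This gives the required regularity, (A2), (A3) and (i). Since $U_F(2,0)\ne U_G(2,0)$, we have $\sigma_F\ne\sigma_G$. After interchanging the families if necessary, (6) gives (ii).

Where the vertical derivatives are infinite, both subdifferentials are empty. At any other point, $g_k-f_k$ is locally constant in the Hölder case, so the subdifferentials agree. In the Sobolev case, $g_k=\chi\circ f_k$ locally, for a $C^1$ function $\chi$ with $\chi'>0$. Applying $\chi$ and $\chi^{-1}$ to the inequality defining a subgradient gives $\partial g_k(y)=\chi'(f_k(y))\partial f_k(y)$. This proves (A1).

For $n>2$, compose with the projection onto the first two coordinates. ∎

Corollary 7 and Theorem 12 together give the thresholds.

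**Corollary 13.** *On $\mathbb R^n$, $n\ge2$, the continuous quasi-convex functions in $W^{1,\Phi}_{\rm loc}$ form a determining class if and only if (3) holds. In particular, those in $W^{1,p}_{\rm loc}$, $1\le p\le\infty$, do so if and only if $p\ge2$. Those in $C^{0,\alpha}_{\rm loc}$, $0<\alpha\le1$, do so if and only if $\alpha\ge1/2$.*

**Remark 2.** Unlike (S), assumption (H) must involve both functions. Take $\ell_k=3^{-k}$ in Proposition 9, so that $K_0$ is a middle-thirds Cantor set. Every interval of length $r\le1$ then contains an open subinterval of length $r/27$ that misses $K_0$. Hence $\varphi_0\in C^{0,1/2}_{\rm loc}$. The construction gives $f_k\in C^{0,1/2}_{\rm loc}$ and continuous $g_k$, with identical subdifferentials and different normal cones.

We finish with the consequence for optimality conditions.

**Corollary 14.** *For either class in Theorem 12, there are two programs with the same linear objective and countably many quasi-convex constraints, both satisfying Slater's condition, such that $0$ solves the first and the second is unbounded below. All constraints vanish at $0$, and for every $\varepsilon>0$ the programs have the same set*

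$$
\{(k,y,y^*):\ y\in B(0,\varepsilon),\ f_k(y)\le\varepsilon,\ y^*\in\mathbb R_+\partial f_k(y)\}.\tag{11}
$$

*Thus no condition depending only on the objective, the constraint values at the nominal point and the sets (11) is both necessary and sufficient for optimality in that class.*

**Proof.** By Theorem 12(i), the test on the values in (11) always holds. The sets therefore agree by (A1). Take $f_0(y):=-\sigma y_1-y_2$. By (6), it is nonnegative on $[f\le0]$. It tends to $-\infty$ along the ray $\mathbb R_+(e_1-\sigma'e_2)\subset[g\le0]$. ∎

## 6 Conclusion

For finitely many continuous quasi-convex constraints on an Asplund space, the subgradient cones and the active indices describe the normal cone exactly. For infinitely many active constraints on $\mathbb R^n$, $n\ge2$, all negative on some ball, these cones determine the normal cone precisely from Sobolev exponent $2$ and from Hölder exponent $1/2$ onward. Below these thresholds, no rearrangement of the ingredients of (1) gives an equality or a necessary and sufficient optimality condition.

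At and above the thresholds, our result for infinite families is a uniqueness theorem. We do not obtain a closed formula in that case.
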